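# A Short Proof and a Correction of the Sample Complexity Bound for Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun and Huang state that $O(k\log k)$ samples make a complete $k\times k$ dictionary identifiable when its coefficients are Bernoulli-subexponential with any density $p\in(0,1)$. That statement is false in this generality. We give a short, elementary proof of a corrected version, in the real and complex domains. Their probability bound holds for every subexponential law when $p$ stays below $1-1/\sqrt2$ by a fixed amount, and this threshold is sharp. For Gaussian and Laplacian entries it holds when $p$ stays below $1$ by a fixed amount. Both facts follow from one theorem, which applies to every model whose failure probability tends to zero. In the two ranges above, $O(k)$ samples suffice for a fixed law and density.**

***Index Terms*—dictionary learning, identifiability, sufficiently scattered, Khinchin inequality.**

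## I. Introduction

Complete dictionary learning (DL) seeks to recover an invertible $A\in\mathbb F^{k\times k}$ and a sparse $S\in\mathbb F^{k\times n}$ from $X=AS$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Recovery is only possible up to permutation and scaling of the atoms. Throughout, $k\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\widetilde S$ is $S$ with each row divided by its $\ell_1$ norm.

Early guarantees for $\ell_1$-based DL were local [1] or needed very sparse coefficients [2]. Hu and Huang [3] obtained global identifiability from volume minimization under a sufficiently scattered condition, and studied the Bernoulli-Gaussian model. Sun and Huang [4] extended the criterion to complex matrices. Their main probabilistic theorem [4, Theorem 3] asserts that, under Assumption 1 below and with an absolute constant $c>0$,

$$
\Pr\Big[\sup_{\|w^\top\widetilde S\|_1\le1}\|w\|>1\Big]\le4\exp\Big(k\log(3\sqrt k)-cn(\mu/\nu)^2p(1-p)\Big).\tag{1}
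$$

**This cannot be proved as stated, because it is false.** Let the nonzero entries be random signs, and take $p=0.9$ and $w=e_1+e_2$. By the law of large numbers, $\|w^\top\widetilde S\|_1\to2-p<\sqrt2=\|w\|$. The left side of (1) then tends to one while the right side tends to zero. The argument in [4] lacks a lower bound on $\mathrm E|w^\top s|$, where $s$ is a column of $S$.

We supply this bound and simplify the probabilistic argument. In [4], the row norms, an operator norm and the values on a net are estimated separately and then balanced against each other. But the desired inequality $\|w^\top\widetilde S\|_1\ge\|w\|$ is an equality on the coordinate axes, so it leaves no room for separate errors. We first subtract the contribution of the largest coordinate of $w$. What remains is monotone in that coordinate, and a single uniform estimate handles all directions and the row normalization together. This yields (1), with an absolute constant, for every law when $p\le1/4$. For Gaussian and Laplacian laws it yields (1) when $p\le0.9$, which covers the experiments of [4].

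The tools are borrowed. Nets in the $L^1$ norm appear in Schechtman [5], and our monotone grid is the one in the usual proof of the Glivenko–Cantelli theorem. Splitting according to the support of one row is familiar from [1], [2]. The lower bound on $\mathrm E|w^\top s|$ uses Haagerup's Fourier method [6], with the convexity step that Havrilla and Tkocz [7] used for symmetric laws with an atom at zero. For pure Bernoulli sums, the Fourier estimate with constant $\sqrt2\,p(1-p)$ appears in Zhou [8]. The obstruction for random signs is noted, for expectations, in [7, Remark 15]. Gaussian mixtures are treated by conditioning, as in [9]. Apart from textbook facts, everything we use is proved below.

## II. Identifiability of dictionary learning

The formulation of [3], [4] is

$$
\underset{A,S}{\text{minimize}}\ \ |\det A|\qquad\text{subject to}\quad X=AS,\quad\|S_{j,:}\|_1\le1\ \text{ for all }j.\tag{2}
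$$

**Definition 1** (Sufficiently scattered)**.** The matrix $S$ is sufficiently scattered if it has no zero row and $\|w^\top\widetilde S\|_1>\|w\|$ for every $w\in\mathbb F^k$ with at least two nonzero entries.

This is the algebraic form of the geometric condition in [4, Assumption 1]; see [4, eq. (5)]. Equality holds automatically on the axes, so the condition excludes the event in (1). We count a zero row as a failure in (1) too. For completeness we recall the deterministic result and its proof.

**Theorem 1** ([3], [4])**.** *Let $X=A_\natural S_\natural$ with $A_\natural$ invertible and $S_\natural$ sufficiently scattered. Then every solution of (2) equals $(A_\natural,S_\natural)$ up to permutation and scaling.*

*Proof.* Rescale so that $S_\natural=\widetilde S_\natural$. Since $X$ has rank $k$, every feasible pair has the form $(A_\natural W^{-1},WS_\natural)$. Each row $w^\top$ of $W$ satisfies $\|w\|\le\|w^\top S_\natural\|_1\le1$, so $|\det W|\le1$ by Hadamard's inequality. As $W=I$ is feasible, an optimal $W$ attains equality throughout. Each of its rows then has exactly one nonzero entry, and $W$ is invertible. □

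## III. Simplified sample complexity analysis

**Assumption 1** (Bernoulli-subexponential model)**.** The entries of $S$ are independent copies of $bg$. Here $b$ is Bernoulli with mean $p\in(0,1)$, and $g\in\mathbb F$ is independent of $b$, with

$$
\mu=\mathrm E|g|>0,\qquad\nu=\inf\{t>0:\mathrm E\,e^{|g|/t}\le2\}<\infty.
$$

Scaling $g$ changes neither $\widetilde S$ nor $\mu/\nu$, so **we normalize $p\mu=1$**. Put $q=1-p$, let $s=(b_lg_l)_{l\le k}$ be a generic column, and write $\widehat{\mathrm E}$ for the average over the $n$ columns. Define

$$
L(w)=\mathrm E|w^\top s|,\qquad\widehat L(w)=\widehat{\mathrm E}|w^\top s|,
$$

so that $L(e_j)=1$. By singling out a largest coordinate, any vector can be written, up to a unimodular factor, as

$$
w=\tau e_j+u,\qquad u_j=0,\qquad\tau\ge\|u\|_\infty.\tag{3}
$$

**Definition 2** (Margin)**.** A number $\delta\in(0,1]$ is a margin of the model if every $w$ of the form (3) satisfies

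$$
L(w)\ge\|w\|+\delta L(u).\tag{4}
$$

Section IV shows that a margin must exist if the probability in (1) tends to zero. We need one tail bound, of Bernstein type.

**Lemma 1.** *Suppose $\|u\|\le L(u)=1$, and let $f$ be a real function with $|f(s)|\le|u^\top s|$. For $0<\epsilon\le1$,*

$$
\Pr\big[|\widehat{\mathrm E}f-\mathrm Ef|>\epsilon\big]\le2\exp\big(-np\epsilon^2(\mu/\nu)^2/128\big).
$$

*Proof.* Jensen's inequality gives $\nu\ge\mu$, so $p\nu\ge1$ and $p\nu^2\ge1$. The function $\psi(x)=e^x-1-x$ satisfies $\psi(ax)\le a^2\psi(x)$ for $|a|\le1$ and $x\ge0$. Also $\mathrm E\psi(|s_l|/\nu)\le p$. Let $Y=\sum_lY_l$ be the real or imaginary part of $\sum_lu_ls_l$. For $|t|\le1/\nu$, independence gives

$$
\mathrm Ee^{tY}\le\prod_l\big(1+t\,\mathrm EY_l+p\nu^2t^2|u_l|^2\big)\le e^{t\,\mathrm EY+p\nu^2t^2}.
$$

Since $|\mathrm EY|\le1$, it follows that $\mathrm E\cosh(tY)\le e^{2p\nu^2t^2}$. Let $f'$ be an independent copy of $f$. For $|\lambda|\le1/(4\nu)$, convexity gives

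$$
\mathrm Ee^{\lambda(f-\mathrm Ef)}\le\mathrm E\cosh\big(\lambda(f-f')\big)\le\mathrm E\cosh\big(2\lambda|u^\top s|\big)\le\max_Y\mathrm E\cosh(4\lambda Y)\le e^{32p\nu^2\lambda^2}.
$$

Apply Chernoff's bound with $\lambda=\pm\epsilon/(64p\nu^2)$, and note that $1/(p\nu^2)=p(\mu/\nu)^2$. □

Call $g$ a *Gaussian mixture* if $g=R\gamma$, where $\gamma$ is a standard Gaussian in $\mathbb F$ and $R\ge0$ is independent of $\gamma$. The Laplacian law is the real case with $R^2$ exponential. We can now state the main result.

**Theorem 2.** *Under Assumption 1, if $\delta$ is a margin, then*

$$
\Pr[S\text{ is not sufficiently scattered}]\le(64/\delta)^{2k}\exp\big(-c_0\,np\,\delta^2(\mu/\nu)^2\big),\tag{5}
$$

*where $c_0=1/60000$. In every dimension $k$, the following are margins:*

1) *$\delta=1-1/\sqrt2-p$, for any law of $g$ and any $p<1-1/\sqrt2$;*
2) *$\delta=(1-p)/3$, for a Gaussian mixture $g$ and any $p\in(0,1)$.*

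*Proof.* Parts a) and b) prove (5). Parts c) and d) verify the two margins.

*a) One uniform estimate:* Put $\epsilon=\delta/21$. By (4), $L$ is a norm and $L\ge\|\cdot\|$. For an index $j$, a vector $u$ with $u_j=0$, and $\tau\ge0$, let

$$
f_{\tau,u}(s)=|\tau s_j+u^\top s|-\tau|s_j|.
$$

By the triangle inequality, $f_{\tau,u}$ is nonincreasing in $\tau$, and

$$
|f_{\tau,u}|\le|u^\top s|,\qquad|f_{\tau,u}-f_{\tau,u'}|\le|(u-u')^\top s|.\tag{6}
$$

In particular it has a limit $f_{\infty,u}$, which also obeys (6). We claim that, outside an event whose probability is at most the right side of (5),

$$
|\widehat{\mathrm E}f_{\tau,u}-\mathrm Ef_{\tau,u}|\le5\epsilon\quad\text{for all }j,\ \tau\ge0,\ u\in U_j:=\{u:u_j=0,\ L(u)=1\}.\tag{7}
$$

The usual volume bound gives an $\epsilon$-net of $U_j$, in the norm $L$, with at most $(3/\epsilon)^{2k-2}$ points. For each net point $u$, the function $\tau\mapsto\mathrm Ef_{\tau,u}$ is continuous and monotone from $[0,\infty]$ to $[-1,1]$. Choose a grid of at most $3/\epsilon$ values of $\tau$, including $0$ and $\infty$, so that it changes by at most $\epsilon$ between neighbors. In total we have selected at most $k(3/\epsilon)^{2k-1}\le\frac12(64/\delta)^{2k}$ functions. By Lemma 1, all of their deviations are at most $\epsilon$, outside an event of the claimed probability.

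Monotonicity then bounds the deviation by $2\epsilon$ for every $\tau$ and every net point. Taking $\tau=0$ shows that $M=\max_{U_j}\widehat L$ satisfies $M\le1+\epsilon+\epsilon M$, so $M\le2$. By (6), passing from a net point to any $u\in U_j$ within distance $\epsilon$ adds at most $(M+1)\epsilon\le3\epsilon$. This proves (7).

*b) Normalizing the rows:* Assume (7). Let $d_l=\widehat L(e_l)$ and $D=\operatorname{diag}(d_l)$. Taking $\tau=0$, $u=e_l$ and any $j\ne l$ gives $|d_l-1|\le5\epsilon$. Since $\|(Dw)^\top\widetilde S\|_1=\widehat L(w)$, we must show that $\widehat L(w)>\|Dw\|$ for $w$ off the axes.

Scale $w$ to the form (3) with $L(u)=1$, and put $h=\|w\|-\tau$. Then $0\le h\le\|u\|\le1$, and (4) says that $\mathrm Ef_{\tau,u}\ge h+21\epsilon$. Hence

$$
\begin{aligned}
\widehat L(w)&=\tau d_j+\widehat{\mathrm E}f_{\tau,u}\ \ge\ \tau d_j+h+16\epsilon,\\
\|Dw\|&\le d_j\|w\|+\|(D-d_jI)u\|\ \le\ \tau d_j+h+15\epsilon.
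\end{aligned}
$$

This proves (5).

*c) The margin for an arbitrary law:* Let $\delta=q-1/\sqrt2>0$. We prove (4) by induction on the number of nonzero entries of $w$. The case $u=0$ is an equality. Otherwise the induction hypothesis gives $L(u)\ge\|u\|$.

Suppose first that $\tau\ge\|u\|$. We have $f_{\tau,u}\ge(1-2b_j)|u^\top s|$, and $b_j$ is independent of $u^\top s$. Since $1-2p=\sqrt2-1+2\delta$,

$$
L(w)\ge\tau+(\sqrt2-1)\|u\|+2\delta L(u)\ge\|w\|+2\delta L(u).
$$

The last step uses $\tau+(\sqrt2-1)r\ge\sqrt{\tau^2+r^2}$ for $0\le r\le\tau$, which follows by squaring.

Now suppose that $\tau<\|u\|$, and scale so that $\|w\|=1$. It suffices to show that

$$
L(w)\ge\sqrt2\,q.\tag{8}
$$

Indeed, the event $b_j=0$ shows that $L(w)\ge qL(u)$, so (8) gives $L(w)-1\ge(\delta/q)L(w)\ge\delta L(u)$.

To treat both fields together, use the measure $d\sigma=dt/(2\pi|t|^3)$ on $\mathbb C$, where $dt$ is area. For $F\ge0$ with $F(0)=0$, substituting $tz$ for $t$ and integrating out the imaginary part gives

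$$
\int F(\operatorname{Re}tz)\,d\sigma(t)=\frac{|z|}\pi\int_{\mathbb R}\frac{F(x)}{x^2}\,dx.
$$

For $F=1-\cos$ this equals $|z|$. For $F=1-|\cos|^{2m}$ with $m\ge1$, it equals $|z|J(m)$, where

$$
J(m)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{1-\cos^{2m}x}{\sin^2x}\,dx=\frac{2m}\pi\int_{-\pi/2}^{\pi/2}\cos^{2m}x\,dx\ge\sqrt m.
$$

The two equalities use $\sum_{i\in\mathbb Z}(x+i\pi)^{-2}=\sin^{-2}x$ and integration by parts. For the inequality, which is Haagerup's, substitute $x=y/\sqrt m$ and keep only $|y|<\pi/2$. There $\cos^m(y/\sqrt m)\ge\cos y$, as one sees by integrating $\sqrt m\tan(y/\sqrt m)\le\tan y$ for $y\ge0$.

Let $\phi(t)=\mathrm Ee^{\mathrm i\operatorname{Re}ts_1}$, and let $s_1'$ be an independent copy of $s_1$. With probability $2pq$, exactly one of their Bernoulli factors equals one. Thus

$$
|\phi(t)|^2=\mathrm E\cos\operatorname{Re}t(s_1-s_1')\le1-4pq+4pq\,\mathrm E\cos^2(\operatorname{Re}tg/2).
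$$

Since $4pq\le1$, Jensen's inequality gives, for $m\ge1$,

$$
1-|\phi(t)|^{2m}\ge4pq\,\mathrm E\big[1-|\cos(\operatorname{Re}tg/2)|^{2m}\big].
$$

Discard the zero coordinates of $w$ and put $m_l=1/(2|w_l|^2)$. Then $m_l\ge1$, because $|w_l|^2\le\tau^2<1/2$. The weighted AM–GM inequality now yields

$$
\begin{aligned}
L(w)&=\int\Big(1-\operatorname{Re}\prod_l\phi(tw_l)\Big)d\sigma
\ \ge\ \sum_l|w_l|^2\int\big(1-|\phi(tw_l)|^{2m_l}\big)\,d\sigma\\
&\ge2pq\mu\sum_l|w_l|^3J(m_l)\ \ge\ \sqrt2\,q,
\end{aligned}
$$

which is (8).

*d) The margin for a Gaussian mixture:* Let $\|w\|=1$ and $V=\sum_l|w_l|^2b_l\in[0,1]$. Integrate out the Gaussian factors, and apply Jensen's inequality to the scales $R_l$. This gives $\mathrm E[\,|w^\top s|\mid b_1,\dots,b_k]\ge\mu\sqrt V=\sqrt V/p$. Moreover,

$$
\sqrt V\ge V+\tfrac12V(1-V),\qquad\mathrm E\,V(1-V)=pq\Big(1-\sum_l|w_l|^4\Big)\ge pq\|u\|^2,
$$

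where we used $\sum_l|w_l|^4\le\tau^2$. Therefore $L(w)\ge1+q\|u\|^2/2$. Conditioning on $b_j$ instead gives

$$
L(w)\ge qL(u)+\mathrm E[V\mid b_j=1]=qL(u)+1-q\|u\|^2.
$$

Twice the first bound plus the second is $3L(w)\ge3+qL(u)$. □

For a fixed law and density in either range, (5) shows that $n=O(k)$ samples suffice. The bound stated in [4] follows.

**Corollary 1.** *Under Assumption 1, suppose that $p\le1/4$, or that $g$ is a Gaussian mixture and $p\le0.9$. Then (1) holds with an absolute constant $c$. Its right side also bounds the probability that (2) fails to identify $(A_\natural,S)$, for any invertible $A_\natural$. The numbers $1/4$ and $0.9$ may be replaced by any $p_0<1-1/\sqrt2$ and any $p_0<1$, respectively, with $c$ depending only on $p_0$.*

*Proof.* Take $\delta=1-1/\sqrt2-p_0$ or $\delta=(1-p_0)/3$, and let $C=2\log(64/\delta)\ge1$. The probability $P$ in (5) satisfies

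$$
P\le P^{1/C}\le\exp\big(k-(c_0\delta^2/C)\,np(\mu/\nu)^2\big).
$$

This is at most the right side of (1) with $c=c_0\delta^2/C$. Theorem 1 gives identifiability. □

## IV. Counterexamples

We now show why the corrections are needed. Write $P_n$ for the left side of (1). When $S$ has no zero row, the event in (1) occurs exactly when $\widehat L(w)<\|Dw\|$ for some $w$. In that case of nonzero rows we also have, for $u_j=0$,

$$
\lim_{\tau\to\infty}\big(\widehat L(\tau e_j+u)-\|D(\tau e_j+u)\|\big)=\widehat{\mathrm E}f_{\infty,u}.\tag{9}
$$

**Proposition 1.**

1) *Fix $k$, $p$ and the law of $g$. If there is no margin, then $\liminf_nP_n\ge1/2$.*
2) *For $g\equiv1$ and $p\ge1-1/\sqrt2$, there is no margin.*
3) *Let $k=2$, let $g$ be real Gaussian or Laplacian, and let $1-p=n^{-\beta}$ with $1/2<\beta<1$. Then $P_n\to1$.*

*Proof.* 1) Consider the pairs $(\tau,u)$ in (3) with $\|u\|=1$, allowing $\tau=\infty$. They form a compact set, on which $G=\mathrm Ef_{\tau,u}-(\sqrt{\tau^2+1}-\tau)$ is continuous and $L(u)$ is bounded. If $G$ were everywhere positive, there would be a margin. So fix a pair with $G\le0$, and define

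$$
Z=|w^\top s|-\sum_l\frac{|w_l|^2}{\|w\|}|s_l|\quad\text{if }\tau<\infty,\qquad Z=f_{\infty,u}\quad\text{if }\tau=\infty.
$$

Then $\mathrm EZ=G\le0$. In the first case, $Z>0$ when $s_j$ is the only nonzero entry of $s$. In the second, $Z>0$ when the only nonzero entry is some $s_l$ with $u_l\ne0$. Thus $Z$ has finite positive variance, and the central limit theorem gives $\liminf_n\Pr[\widehat{\mathrm E}Z<0]\ge1/2$. Finally, $\widehat{\mathrm E}Z<0$ implies failure, by Cauchy–Schwarz in the first case and by (9) in the second.

2) Here $L(e_1-e_2)=2q\le\sqrt2$, which contradicts (4).

3) With $j=1$,

$$
n\,\widehat{\mathrm E}f_{\infty,\pm e_2}=\sum_{i:S_{1i}=0}|S_{2i}|\ \pm\ \sum_i\operatorname{sign}(S_{1i})S_{2i}.
$$

The first sum has mean $nq=o(\sqrt n)$. The second, divided by $\sqrt n$, converges in law to a nondegenerate Gaussian by Lyapunov's central limit theorem. With probability tending to one, one choice of sign makes the total negative, and (9) applies. □

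Parts 1) and 2) show that Theorem 2 covers every fixed model with $P_n\to0$, and that the threshold $1-1/\sqrt2$ is sharp. Part 3) shows that no single constant makes (1) valid for all $p$, even for Gaussian entries. It also shows that $\delta^2$ in (5) cannot be replaced by a smaller power of $\delta$.

## V. Conclusion

The sample complexity bound of [4] fails at high densities. It holds for every subexponential law below the sharp threshold $1-1/\sqrt2$, and for subexponential Gaussian mixtures at every density, with a constant that depends only on the distance from the end of the range. After the largest coordinate is subtracted, the probabilistic part of the proof consists of one uniform estimate and the triangle inequality. The argument also gives the strict inequality needed for identifiability and removes the factor $\log k$ from the sample size.

## References

[1] R. Gribonval and K. Schnass, "Dictionary identification—sparse matrix-factorization via $\ell_1$-minimization," *IEEE Transactions on Information Theory*, vol. 56, no. 7, pp. 3523–3539, 2010.

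[2] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Conference on Learning Theory*, 2012, arXiv:1206.5882.

[3] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[4] Y. Sun and K. Huang, "Improved identifiability and sample complexity analysis of complete dictionary learning," in *IEEE 13th Sensor Array and Multichannel Signal Processing Workshop (SAM)*, 2024.

[5] G. Schechtman, "More on embedding subspaces of $L_p$ in $\ell_r^n$," *Compositio Mathematica*, vol. 61, pp. 159–169, 1987.

[6] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Mathematica*, vol. 70, no. 3, pp. 231–283, 1981.

[7] A. Havrilla and T. Tkocz, "Sharp Khinchin-type inequalities for symmetric discrete uniform random variables," arXiv:1912.13345, 2020.

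[8] Y. Zhou, "The optimal constant for minimum weight feedback arc sets in oriented graphs," arXiv:2607.20996, 2026.

[9] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities," *Annals of Probability*, vol. 46, no. 5, pp. 2908–2945, 2018.
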